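# Distribution-Free Regression Slopes from Flux-Limited Data with Gaussian Measurement Errors and Intrinsic Scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression slope from a sample that contains only those objects whose measured response exceeds a known limit. Both variables have Gaussian measurement errors with known covariance matrices $V$, which may vary between objects. The intrinsic scatter is independent of the true explanatory variable, and both distributions are unknown. Apart from bounds on the slope and on the eigenvalues of $V$, and a nondegeneracy condition, the general model assumes nothing more. In particular, it assumes no densities or moments.

We show that: a) the slope can be estimated at a polynomial rate, even if the errors are correlated and their sizes depend on the true values; b) if the true explanatory variable is bounded and $V$ is independent of the true values, the rate is $n^{-1/2+o(1)}$, and neither condition can be dropped; c) if in addition the errors are uncorrelated and $\beta^2V_{11}/V_{22}$ stays below a constant smaller than 2, there is a $\sqrt n$-consistent, asymptotically normal estimator with a consistent variance formula.

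The constant 2 is sharp. For a bounded explanatory variable and a common diagonal $V$, once slopes with $\beta^2V_{11}>2V_{22}$ are allowed, the minimax rate is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$.

## 1. Introduction

Astronomical scaling relations are usually fitted to data with three complications: measurement errors in both variables, intrinsic scatter, and a flux limit. The BCES estimator of Akritas & Bershady (1996, AB hereafter) deals with the first two without specifying the distribution of the true values. In their discussion of the Tully-Fisher relation, AB point out that it remains biased when the sample is truncated. This is the Malmquist-type bias studied by Willick (1994). Here we ask whether it can be removed while the distributions remain unspecified, and at what cost in accuracy.

Existing methods give up one part of this problem. Bhattacharya, Chernoff & Yang (1983) estimate a truncated regression with arbitrary scatter at rate $n^{-1/2}$, but they need the explanatory variable to be measured exactly. So do Lai & Ying (1991), Efron & Petrosian (1992) and Honoré & Powell (1994). The recent algorithmic literature also uses exact covariates, together with Gaussian scatter (Daskalakis et al. 2019; Kouridakis et al. 2026). Methods that combine measurement errors with selection or censoring rely on parametric models for the true values (Wang 1998; Kelly 2007; Mantz 2019). One could try to deconvolve the errors first, but Gaussian deconvolution converges only logarithmically over the usual smoothness classes (Fan 1991). We know of no earlier proof of a polynomial rate for the model considered here.

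We find that the slope is much easier to recover than the distributions. Two features of the errors govern the accuracy. The first is one that AB emphasize, namely whether the size of an error depends on the true values. The second is the ratio $\beta^2V_{11}/V_{22}$ of the two error variances in units of the response. For a bounded explanatory variable and a common diagonal $V$, the rate $n^{-1/2}$ is attainable when this ratio is below 2 and unattainable when it is above 2. A larger error in the response can therefore improve the rate, because it carries objects from below the limit into the catalog.

Several ingredients are borrowed. Exchanging the residuals of two objects is the idea of Bhattacharya et al. (1983). Unbiased estimation of entire functions of a normal mean is due to Stefanski (1989), and Butucea & Taupin (2008) use weight functions to make such corrections square integrable. We also use polynomial extrapolation (cf. Demanet & Townsend 2019), moment fitting (cf. Wu & Yang 2020) and the bias correction for quadratic functionals of Bickel & Ritov (1988). The lower bounds use the duality of Donoho & Liu (1991) and van der Vaart (1991).

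Section 2 gives the model and three estimators, and Section 3 shows what no estimator can do. Section 4 relates the results to the Tully-Fisher relation, and Section 5 discusses their limitations. All proofs are in the Appendix.

## 2. Simple Regression with a Truncated Response

### 2.1 A Statistical Model

An object in the parent population has true values $(X_1,X_2)$, measured values $Y=(Y_1,Y_2)$ and an error covariance matrix $V$. They are related by
$$X_2=\beta X_1+e,\qquad Y_k=X_k+\epsilon_k,\quad k=1,2. \tag{1}$$
The scatter $e$ has distribution $F$, which absorbs the intercept. It is independent of $X_1$, whose distribution is $G$. Given $(X_1,e,V)$, the error $(\epsilon_1,\epsilon_2)$ is $N(0,V)$.

The data are $n$ independent draws of $(Y,V)$ conditional on $Y_2>0$. Nothing is known about the other objects, not even their number. Any known upper or lower limit can be brought to this form by a shift and a change of sign.

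Fix constants $B$, $M$, $0<v_0<v_1$ and $0<c_0<\min(1,2M^2/3)$. We assume throughout that
$$|\beta|\le B,\quad v_0I\le V\le v_1I,\quad F([-M,M])\ge c_0,\quad \iint_{[-M,M]^2}(x-x')^2\,dG(x)\,dG(x')\ge c_0. \tag{2}$$
The last two conditions say that part of the population lies within reach of the limit and that $X_1$ varies there. They keep the selection probability $Z=P(Y_2>0)$ away from zero. We consider three nested classes of populations.

- $\mathcal P_1$ contains all populations satisfying (1) and (2). Here $V$ may depend on $(X_1,e)$ in any way.
- $\mathcal P_2$ requires also that $|X_1|\le M$ and that $V$ be independent of $(X_1,e)$.
- $\mathcal P_3$ requires in addition that $V_{12}=0$.

An estimator *attains the rate* $r_n$ on a class if its error divided by $r_n$ is bounded in probability, uniformly over the class. We write $\nu$ for the parent distribution of $(X_1,X_2)$ and $(x,\mu)$ for a generic value of that pair. The centered normal density with variance, or covariance matrix, $v$ is denoted by $\phi_v$.

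### 2.2 An Estimator for the General Case

For a trial slope $b$ and a window variance $s>0$, let
$$m_k(t)=\int x^k\exp\Big\{-\frac{x^2+(\mu-bx-t)^2}{2s}\Big\}\,d\nu(x,\mu),\qquad k=0,1, \tag{3}$$
$$D(b,\nu)=\max_{t,t'\in[0,1]}|m_1(t)m_0(t')-m_0(t)m_1(t')|.$$
This quantity measures the dependence between $X_1$ and the residual inside a Gaussian window. Lemma 1 of the Appendix shows that it vanishes only at $b=\beta$.

The window extends below the limit, but $m_k(t)/Z$ can still be estimated by the sample mean of the statistic (8) in the Appendix. Substitute these estimates into $D$, and let $\check\beta$ minimize the result over $|b|\le B$.

**Theorem 1.** *There is $\gamma>0$ such that $\check\beta$ attains the rate $n^{-\gamma}$ on $\mathcal P_1$.*

### 2.3 Error Sizes Independent of the True Values

Put $L=\log n$ and $K=\lceil 6L/\log L\rceil$. Divide $[v_0,v_1]$ into $O(K)$ cells of length at most $1/K$, with midpoints $s_j$. For a signed measure $\Delta$ on $[-M,M]\times\mathbb R$, let $\mathbf m_j(\Delta)$ be the vector with entries
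$$L^{-(k+l)/2}\int x^k\mu^l e^{-\mu^2/2s_j}\,d\Delta,\qquad k+l\le K. \tag{4}$$
Write $|\Delta|_j$ for its largest absolute entry. The following steps use only the first $\lfloor n/L\rfloor$ objects.

**Step 1.** Assign each object to the cell containing its $V_{22}$. Retain the cells that hold at least a fraction $L^{-2}$ of these objects.

**Step 2.** For each retained cell, let $\hat{\mathbf m}_j$ be the sample mean of the statistics of Lemma 3, with objects in other cells counted as zero. This estimates an unknown multiple of $\mathbf m_j(\nu)$.

**Step 3.** Choose $(\tilde\beta,\tilde G,\tilde F)$ as allowed in $\mathcal P_2$, and numbers $\tilde\lambda_j\ge0$, to minimize within $1/n$
$$\max_{j\ \rm retained}\|\hat{\mathbf m}_j-\tilde\lambda_j\mathbf m_j(\tilde\nu)\|_\infty .$$
Here $\tilde\nu$ is the distribution of $(X_1,X_2)$ under $(\tilde\beta,\tilde G,\tilde F)$. The search can be restricted to a countable dense set, which makes the choice measurable.

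**Theorem 2.** *The estimator $\tilde\beta$ attains the rate $n^{-1/2+o(1)}$ on $\mathcal P_2$.*

### 2.4 Uncorrelated Errors: A Root-$n$ Estimator

For two objects with true values $(x,\mu)$ and $(x',\mu')$,
$$\mu+\beta x'=e+\beta(x+x'),\qquad \mu'+\beta x=e'+\beta(x+x').$$
These quantities are exchangeable given $x$ and $x'$, so any integrable antisymmetric function of them has mean zero. If the function is supported high enough, only responses above the limit enter.

Such a function cannot be analytic in $x$ and $x'$, so it cannot be corrected for their errors. We therefore average over the second object using the fit $\tilde\nu$. That object's response error makes the average an entire function of $x$, which can be corrected.

Write $b=\tilde\beta$. Fix a continuous function $\chi\ge0$ that is positive exactly on $(BM,BM+1)$. Steps 4 and 5 are carried out for each of the remaining objects whose $v=V_{22}$ lies in a retained cell.

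**Step 4.** With $w(x)=\exp(b^2x^2/4v)$ and $\tilde f=\tilde F*\phi_v$, compute
$$S(u,u')=\iint(x-x')^2w(x)w(x')\,\tilde f(u-bx-bx')\,\tilde f(u'-bx-bx')\,d\tilde G(x)\,d\tilde G(x'),$$
$$U=(\partial_u-\partial_{u'})S,\qquad A(u,u')=\chi(u)\chi(u')U(u,u'),$$
$$\tilde d=\tfrac12\iint AU\,du\,du',\qquad \tilde p=\int\!\!\int_0^1\phi_v(y-\mu)\,dy\,d\tilde\nu .$$

**Step 5.** Expand the function
$$h(x,y)=w(x)\int(x-x')w(x')\int A(y+bx',u')\,\phi_v(u'-\mu'-bx)\,du'\,d\tilde\nu(x',\mu') \tag{5}$$
as $\sum_kh_k(y)x^k$. It vanishes for $y\le0$. With $\mathrm{He}_k$ the probabilists' Hermite polynomials, set
$$\xi=\frac{2\tilde p}{\tilde d}\sum_{k\le K}h_k(Y_2)\,V_{11}^{k/2}\,\mathrm{He}_k\big(Y_1/\sqrt{V_{11}}\big),\qquad J=1\{0<Y_2\le1\}. \tag{6}$$

**Step 6.** Summing over these objects, put
$$\hat\beta=\tilde\beta-\frac{\sum\xi_i}{\sum J_i},\qquad \widehat{\rm Var}(\hat\beta)=\frac{\sum\xi_i^2}{(\sum J_i)^2}. \tag{7}$$

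**Theorem 3.** *(a) For some $C$, the estimator $\hat\beta$ attains the rate $n^{-1/2}\exp(C\log n/\log\log n)$ on $\mathcal P_3$.*

*(b) Let $\rho<2$. On the populations in $\mathcal P_3$ with $\beta^2V_{11}/V_{22}\le\rho$ almost surely, $\hat\beta$ attains the rate $n^{-1/2}$. For each such population, $\sqrt n(\hat\beta-\beta)$ converges in distribution to $N(0,\sigma^2)$ with $0<\sigma^2<\infty$, and $n\widehat{\rm Var}(\hat\beta)\to\sigma^2$ in probability.*

Under (b), the usual normal confidence intervals are therefore asymptotically valid. Discarding objects on the basis of $V$ preserves the model. It is thus enough that the condition in (b) hold on a known set of error matrices having positive probability.

## 3. Limits on Other Estimators

The next theorem shows that the restrictions above belong to the problem itself. Let $F_0$ be any distribution on $[-M,M]$. Let $G_0$ be any distribution on $[-M,M]$ that has a density bounded away from zero and satisfies the last inequality of (2) strictly; the uniform distribution is an example. Let $|\beta|<B$. The matrices below are diagonal and satisfy (2).

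**Theorem 4.** *In each of the following cases there is $c>0$ and, for large $n$, a pair of populations in $\mathcal P_1$ with slopes $\beta$ and $\beta+r_n$ such that the total variation distance between the laws of the two samples tends to zero. In both populations, $G$ and $F$ converge in total variation to $G_0$ and $F_0$.*

*(a) $V$ is a fixed matrix with $\beta^2V_{11}>2V_{22}$, both populations are in $\mathcal P_3$, and $r_n\ge n^{-1/2}\exp(c\log n/\log\log n)$.*

*(b) $V$ is as in (a), $X_1$ is not confined to $[-M,M]$, and $r_n\ge n^{-1/2+c}$.*

*(c) $|X_1|\le M$, the matrix $V$ takes two given values with different $V_{22}$ and may depend on $(X_1,e)$, and $r_n\ge n^{-1/2+c}$.*

Any estimator therefore errs by at least $r_n/2$, with probability at least $1/2-o(1)$, under one member of the pair. Parts (b) and (c) show that neither condition defining $\mathcal P_2$ can be removed from Theorem 2. Part (c) holds however small $V_{11}$ is.

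Consider now the populations in $\mathcal P_3$ with one given matrix $V$. Theorems 3 and 4(a), together with the usual parametric lower bound, give the minimax rate:
$$n^{-1/2}\quad\text{if }B^2V_{11}<2V_{22},\qquad\quad n^{-1/2}\exp\Big\{\Theta\Big(\frac{\log n}{\log\log n}\Big)\Big\}\quad\text{if }B^2V_{11}>2V_{22}.$$

## 4. Example: The Tully-Fisher Relation

In a magnitude-limited cluster sample, let $X_1$ be the logarithm of the line width. Let $X_2$ be the brightness in magnitudes above the limit. A bounded range of line widths is a natural assumption.

If the error sizes are independent of the true values, Theorem 2 applies, including when inclination corrections correlate the two errors. If the error sizes depend on the true brightness in an unspecified way, Theorem 1 applies. Theorem 4(c) shows that a power of $n$ is then lost in the worst case.

For an illustration of the threshold, take uncorrelated errors, a slope of 8 magnitudes per dex and a line-width error of 0.02 dex. The condition $\beta^2V_{11}<2V_{22}$ holds when the response error exceeds about 0.11 magnitudes. If the scatter is known to contain an independent Gaussian component of variance $s_0^2$, that component may be counted as measurement error. This replaces $V_{22}$ by $V_{22}+s_0^2$.

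## 5. Discussion

Within the stated model, the truncation bias of the slope can be removed without a parametric luminosity function or scatter law. On $\mathcal P_2$ the loss relative to the parametric rate is smaller than any power of $n$.

Our model is narrower than that of AB in two respects. The errors are Gaussian, and the scatter is independent of $X_1$. We do not estimate the zero point, which depends on the unseen tail of $F$. The results are asymptotic: Step 3 is a nonconvex optimization, and we have not studied its computation or the small-sample behavior of the estimators.

Several questions remain open. We have not determined the best exponent in Theorem 1, or whether the rate $n^{-1/2}$ holds when $\beta^2V_{11}=2V_{22}$. Sharpness of the threshold is proved only for a common diagonal $V$. The lower bounds use rare large outliers in the scatter, so the threshold may differ if such outliers are excluded.

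## Appendix: Proofs

Constants $C,c>0$ may change from line to line. Outside the proof of Theorem 4, they and all $o(1)$ terms are uniform over the class concerned, unless a population is explicitly fixed. Expectations refer to the parent population unless stated otherwise. A statistic that vanishes for $Y_2\le0$ has catalog mean equal to its parent mean divided by $Z$.

We use repeatedly the bound $|\phi_v(t+is)|=e^{s^2/2v}\phi_v(t)$. We also use $|P_k(\zeta)|\le(2|\zeta|+1)^k$ for the Legendre polynomials $P_k$ and complex $\zeta$.

### A.1 Identification and the General Rate

**Lemma 1.** *For $s$ in a compact subset of $(0,\infty)$ and $|b|\le B$, we have $D(\beta,\nu)=0$ and $D(b,\nu)\ge c|b-\beta|$ on $\mathcal P_1$.*

**Proof.** Put $\theta=\beta-b$, $q(t)=\int e^{-(u-t)^2/2s}dF(u)$ and $dG^\circ=e^{-x^2/2s}dG$. Then $m_k(t)=\int x^kq(t-\theta x)\,dG^\circ$. The determinant in $D$ equals
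$$\tfrac12\iint(x-x')\{q(t-\theta x)q(t'-\theta x')-q(t-\theta x')q(t'-\theta x)\}\,dG^\circ dG^\circ ,$$
which vanishes at $\theta=0$. After division by $\theta$, it extends continuously to $\theta=0$ with value
$$-\tfrac12\{q'(t)q(t')-q(t)q'(t')\}\iint(x-x')^2dG^\circ dG^\circ .$$

Allow $G$ and $F$ to be subprobability measures. The pairs satisfying (2) then form a vaguely compact set. The quotient is jointly continuous in $(\theta,s,G,F,t,t')$. It therefore suffices to show that it never vanishes identically in $(t,t')\in[0,1]^2$.

If it did with $\theta=0$, the positive analytic function $q$ would have constant $q'/q$. This is impossible because $q$ is integrable.

If it did with $\theta\ne0$, then $m_1=x_0m_0$ for some constant $x_0$, first on $[0,1]$ and then on $\mathbb R$ by analyticity. The Fourier transform of $q$ is nonzero near the origin, so that of $(x-x_0)\,dG^\circ$ vanishes near the origin. The latter transform is entire, so $G$ is concentrated at $x_0$. This contradicts (2). ∎

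**Proof of Theorem 1.** Take $s=2v_1(2+B^2)$. The window in (3) is a Gaussian function with covariance matrix
$$\Sigma=s\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix}\ge2v_1I.$$
The integrand of (3) can therefore be written as $\int g(y)p(y)\,dy$, where $p(y)=\phi_V(y-(x,\mu))$ and $g$ is an affine function times a Gaussian of covariance $\Sigma-V$. The function $g$ and its derivatives in $(b,t)$ are bounded by $Ce^{-c|y|^2}$.

Let $N$ be an integer and $r=\eta\sqrt N$. Let $\Pi(y,y')$ be the kernel of the orthogonal projection in $L^2([0,r]^2)$ onto polynomials of degree at most $N$ in each variable. The Legendre bound gives $|\Pi|\le r^{-2}C^N$ for $y\in[-r,r]^2$ and $y'\in[0,r]^2$. Our statistic is
$$1\{Y\in(0,r]^2\}\int_{[-r,r]^2}g(y)\,\Pi(y,Y)\,dy. \tag{8}$$

On $\mathbb C^2$ we have $|p(y)|\le Ce^{C|y|^2}$, uniformly in $(x,\mu,V)$. By Cauchy's estimates at radius $\sqrt N$, the Taylor polynomial of degree $N$ approximates $p$ on $[-r,r]^2$ within $(C\eta)^N$. Since $\Pi$ reproduces that polynomial, $|\Pi p-p|\le e^{-N}$ on this square for a small fixed $\eta$. The part of $\int gp$ outside the square is at most $Ce^{-cr^2}$. Thus, given $(X_1,X_2,V)$, the mean of (8) is within $Ce^{-cN}$ of the integrand of (3).

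The statistic and its Lipschitz constant in $(b,t)$ are at most $C^N$. Choose $N=\lfloor c\log n\rfloor$ so that $C^N\le n^{1/4}$. Apply Hoeffding's inequality on a grid of mesh $1/n$. With probability tending to one, the sample means estimate $m_k(t)/Z$ within $Cn^{-\gamma}$, uniformly in $(b,t)$, for some $\gamma>0$. Hence $D(\check\beta,\nu)\le Cn^{-\gamma}$, and Lemma 1 completes the proof. ∎

### A.2 The Nearly Parametric Rate

Note that $K^K=n^{6+o(1)}$, whereas $C^K$ and $(L/K)^{CK}$ are $n^{o(1)}$. For $q=1,2$, call a function $H$ on $\mathbb C^q\times\mathbb C^q$ *admissible for cell $j$* if $g=H\exp(\sum_i\mu_i^2/2s_j)$ is entire and
$$|g(x,\mu)|\le\exp\{C(1+|x|^2+(1+|x|)|\mu|+|\mu|^2/K)\}.$$

**Lemma 2.** *Let $H$ be admissible for cell $j$. Let $\Delta_1,\dots,\Delta_q$ be signed measures on $[-M,M]\times\mathbb R$ with total variation at most $C$. Then*
$$\Big|\int H\,d\Delta_1\cdots d\Delta_q\Big|\le n^{o(1)}\prod_i|\Delta_i|_j+O(n^{-1}).$$

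**Proof.** Expand $g$ in its Taylor series. Consider a monomial of degree $k$ in $x$ and degree $l$ in $\mu$, and put $d=k+l$.

If $d\le K$, Cauchy's estimate at radius $\sqrt K$ bounds its coefficient by $C^KK^{-d/2}$. These terms together contribute at most $C^K(L/K)^{K/2}\prod_i|\Delta_i|_j$.

If $d>K$, use the radii $|x_i|=d^{1/2}K^{-1/4}$ and $|\mu_i|=d^{1/2}K^{1/4}$, on which $|g|\le C^d$. The coefficient is then at most $C^dd^{-d/2}K^{(k-l)/4}$. On the support of the measures, the monomial times the Gaussian factor is at most $C^dd^{l/2}$. The product of these bounds is at most $(CK^{-1/4})^d$. Summing over all monomials with $d>K$ gives $n^{-3/2+o(1)}$. ∎

**Lemma 3.** *For $V_{22}$ in cell $j$ and $k+l\le K$, there is a statistic of $(Y,V)$ that vanishes for $Y_2\le0$ and has the following properties, uniformly in $|x|\le M$ and $\mu\in\mathbb R$. Given $(X_1,X_2)=(x,\mu)$ and $V$, its mean is within $O(n^{-1})$ of $L^{-(k+l)/2}x^k\mu^le^{-\mu^2/2s_j}$, and its second moment is at most $n^{o(1)}$.*

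**Proof.** Write $v=V_{22}$ and $p(y)=\phi_v(y-\mu)$. We first estimate derivatives of $p$ at the limit. Take $N=\lceil CL\rceil$. By Cauchy's estimates at radius $2\sqrt L$, the Taylor polynomial of degree $N$ approximates $p$ on $[0,\sqrt L]$ within $n^{-3}$, if $C$ is large.

Let $e_m$ be the orthonormal Legendre polynomials on this interval. They satisfy
$$\|e_m\|_\infty^2=\frac{2m+1}{\sqrt L},\qquad |e_m^{(i)}(0)|\le\|e_m\|_\infty\frac{(2N)^{2i}}{i!\,L^{i/2}}\quad(m\le N).$$
For $i\le3K$, the function $L^{-i/2}\sum_{m\le N}e_m^{(i)}(0)e_m(y)$ is therefore bounded by $(N+1)^2(CL)^i/i!\le n^{o(1)}$. Its integral against $p$ over the interval is $L^{-i/2}p^{(i)}(0)+O(n^{-3+o(1)})$.

Now $p^{(i)}(0)=v^{-i/2}\mathrm{He}_i(\mu/\sqrt v)\phi_v(\mu)$. The coefficient of $\mathrm{He}_{r-2i}(t)$ in $t^r$ is $r!/\{2^ii!(r-2i)!\}\le r^ie^{r/2}$. Taking linear combinations gives, for each $r\le3K$, a function $\kappa_r$ supported on $(0,\sqrt L]$ such that
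$$|\kappa_r|\le n^{o(1)},\qquad \int\kappa_r\,p\,dy=(\mu/\sqrt L)^re^{-\mu^2/2v}+O(n^{-2}).$$

Next put $a=V_{12}/v$. The variable $Y_1-aY_2$ is independent of $Y_2$ and is normal with mean $t=x-a\mu$. If its variance is $\tau^2$, then $\tau^i\mathrm{He}_i((Y_1-aY_2)/\tau)$ has mean $t^i$ and second moment
$$\sum_{m=0}^i\binom im^2m!\,\tau^{2m}t^{2(i-m)}\le(i\tau^2+t^2)^i. \tag{9}$$
For $i\le K$, multiply this statistic by $L^{-i/2}\kappa_r(Y_2)$. The product has second moment at most $n^{o(1)}$ and mean
$$(t/\sqrt L)^i(\mu/\sqrt L)^re^{-\mu^2/2v}+O(n^{-3/2}).$$
Indeed, for $|\mu|\le C\sqrt L$ the extra powers cost only a factor $C^K$. For larger $|\mu|$, both $e^{-\mu^2/2v}$ and the probability that $0<Y_2\le\sqrt L$ are at most $e^{-c\mu^2}$, which absorbs all the powers.

Finally, expand $x^k=(t+a\mu)^k$, and write $e^{-\mu^2/2s_j}=e^{-\mu^2/2v}e^{\eta\mu^2}$ with $|\eta|\le C/K$. Replace $e^{\eta\mu^2}$ by the first $K$ terms of its series. This changes the target by at most $(C/K)^K$. The result is a linear combination of the means just obtained, with coefficients whose absolute values sum to at most $C^Ke^{CL/K}=n^{o(1)}$. The same combination of the statistics has the required properties. ∎

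**Proof of Theorem 2.** Let $\delta_n$ denote a deterministic sequence of order $n^{-1/2+o(1)}$, which may change from line to line. Let $\pi_j$ be the parent probability of cell $j$.

Since $V$ is independent of the true values, $\hat{\mathbf m}_j$ has mean $(\pi_j/Z)\mathbf m_j(\nu)+O(n^{-1})$. There are $O(K^3)$ entries in all. By Chebyshev's inequality, all are within $\delta_n$ of these targets with probability tending to one.

The catalog probability of cell $j$ lies between $c\pi_j$ and $C\pi_j$. Hence, again with probability tending to one, every retained cell has $\pi_j\ge cL^{-2}$, and the discarded cells have total probability $O(K/L^2)=o(1)$. We work on these events from now on.

The true population gives the criterion in Step 3 a value at most $\delta_n$. With $\lambda_j=\tilde\lambda_jZ/\pi_j$, it follows that
$$|\lambda_j\tilde\nu-\nu|_j\le\delta_n,\qquad c\le\lambda_j\le C \tag{10}$$
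for every retained cell. The bounds on $\lambda_j$ come from the entry $k=l=0$ and (2).

Fix a retained cell and take $s=s_j$ in (3). The integrands are admissible, and $D(\tilde\beta,\tilde\nu)=0$. Lemma 2 and (10) give $D(\tilde\beta,\nu)\le\delta_n$. By Lemma 1, $|\tilde\beta-\beta|\le\delta_n$. ∎

### A.3 The Root-$n$ Rate

**Proof of Theorem 3.** Condition on the first subsample, on the events used above. Fix $V$ with $v=V_{22}$ in a retained cell $j$, and write $\lambda=\lambda_j$ and $b=\tilde\beta$.

*The normalization.* The function $S$ is positive, real analytic and integrable. If $U$ vanished identically, $S$ would be constant on the lines $u+u'=\text{const}$, which is impossible. Thus $U\ne0$ almost everywhere, and
$$\tilde d=\tfrac12\iint\chi(u)\chi(u')U^2\,du\,du'>0.$$
The same holds when $\tilde F$ is a subprobability measure satisfying (2). Vague compactness, as in Lemma 1, gives $\tilde d\ge c$. Also $|A|\le C$ and $c\le\tilde p\le1$.

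*The variance.* Suppose that $b^2V_{11}/v\le\rho'$ for a fixed $\rho'>0$. For complex $z$, equation (5) gives
$$|h(z,y)|\le C(1+|z|)\exp\Big\{\frac{b^2\,\mathrm{Re}(z^2)}{4v}+\frac{b^2(\mathrm{Im}\,z)^2}{2v}\Big\}\le C(1+|z|)\,e^{\rho'|z|^2/4V_{11}} .$$
Cauchy's estimate at $|z|^2=2kV_{11}/\rho'$ yields, for $k\ge1$,
$$|h_k(y)|\le C\sqrt k\,\Big(\frac{\rho'\exp(1)}{2kV_{11}}\Big)^{k/2}. \tag{11}$$
By the sum in (9), the second moment of $V_{11}^{k/2}\mathrm{He}_k(Y_1/\sqrt{V_{11}})$ given $X_1=x$ is
$$V_{11}^k\,k!\sum_i\binom ki\frac{(x^2/V_{11})^i}{i!}\le V_{11}^k\,k!\,e^{C\sqrt k}.$$
Stirling's formula now shows that the $k$th term of (6) has $L^2$ norm at most
$$Ce^{C\sqrt k}(\rho'/2)^{k/2}. \tag{12}$$
Taking $\rho'=B^2v_1/v_0$ gives $\|\xi\|_2\le C^K$ in all cases. Under the condition of part (b), we may take $\rho<\rho'<2$ for large $n$, and then $\|\xi\|_2\le C$.

*The mean.* Let $\bar A(t,t')=\iint A(u,u')\phi_v(u-t)\phi_v(u'-t')\,du\,du'$. Holding $w$ and $A$ fixed, define
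$$T_{b'}(\nu_1,\nu_2)=\iint(x-x')w(x)w(x')\,\bar A(\mu+b'x',\mu'+b'x)\,d\nu_1(x,\mu)\,d\nu_2(x',\mu').$$
Since $\bar A$ is antisymmetric, $T_{b'}$ is a symmetric bilinear form. Its kernel and the derivative of that kernel in $b'$ are admissible, because $A$ has bounded support and $|v-s_j|\le1/K$. Exchanging $e$ and $e'$ gives
$$T_\beta(\nu,\nu)=0,\qquad T_b(\tilde\nu,\tilde\nu)=0.$$

Let $\dot T$ be the derivative of $T_{b'}$ at $b'=b$. Under $\tilde\nu\otimes\tilde\nu$, averaging over $(e,e')$ gives the two partial derivatives of $\bar A$ opposite means. Hence $\dot T(\tilde\nu,\tilde\nu)$ is the mean of
$$-(x-x')^2w(x)w(x')\,\partial_1\bar A(e+bx+bx',\,e'+bx+bx').$$
This mean equals $\iint A\,\partial_uS$. As $S$ is symmetric and $A$ is antisymmetric, it equals $\tilde d$.

Taylor's formula in $b'$, Lemma 2 and (10) now give
$$T_b(\nu,\nu)=(b-\beta)\dot T(\nu,\nu)+O(\delta_n^2)=(b-\beta)\lambda^2\tilde d+O(\delta_n^2).$$
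With $\Delta=\lambda\tilde\nu-\nu$, bilinearity and Lemma 2 give
$$2\lambda T_b(\nu,\tilde\nu)=T_b(\nu,\nu)-T_b(\Delta,\Delta)=(b-\beta)\lambda^2\tilde d+O(\delta_n^2). \tag{13}$$

The two errors are independent, and the Hermite factor in (6) has conditional mean $X_1^k$. By (11), the omitted terms $k>K$ of the series for $h$ sum to $O(n^{-1})$ on $|x|\le M$. Thus
$$E(\xi\mid V)=\frac{2\tilde p}{\tilde d}\,T_b(\nu,\tilde\nu)+O(n^{-1})=(b-\beta)\lambda\tilde p+O(\delta_n^2).$$
The function $\int_0^1\phi_v(y-\mu)\,dy$ is also admissible, so $E(J\mid V)=\lambda\tilde p+O(\delta_n)$. Consequently
$$E\{\xi-(\tilde\beta-\beta)J\mid V\}=O(n^{-1+o(1)}). \tag{14}$$

*The rates.* By (7),
$$\hat\beta-\beta=-\frac{\sum\{\xi_i-(\tilde\beta-\beta)J_i\}}{\sum J_i}.$$
The denominator divided by $n$ converges in probability to $p_0=P(Y_2\le1\mid Y_2>0)\ge c$. Equation (14), the variance bounds and Chebyshev's inequality prove part (a) and the rate in part (b).

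*The limit distribution.* Fix a population as in (b). By passing to subsequences we may suppose that the events above eventually hold almost surely. Consider any vague limit $\nu'$ of $\tilde\nu$, along which $\lambda_j\to\lambda$ and $s_j\to s$ for some choice of retained cells.

By (10), the measures $\lambda e^{-\mu^2/2s}d\nu'$ and $e^{-\mu^2/2s}d\nu$ have the same moments. They have Gaussian tails, so $\lambda\nu'=\nu$. Thus $\tilde G$ tends to $G$, and every vague limit of $\tilde F$ is a positive multiple of $F$.

The statistic $\xi$ is unchanged when $\tilde F$ is rescaled. Each of its coefficients is continuous in $(b,\tilde G,\tilde F)$, and (12) is summable. By dominated convergence, $\xi$ converges in $L^2$ to the full series $\xi_0$ formed with the true $(\beta,G,F)$. The discarded cells do not affect this limit, since their total probability tends to zero.

Equation (14) gives $E\xi_0=0$ and
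$$\sqrt n(\hat\beta-\beta)=-\frac1{p_0\sqrt n}\sum_i\xi_{0i}+o_P(1),$$
where the sum is over the second subsample. The central limit theorem applies with $\sigma^2=E(\xi_0^2\mid Y_2>0)/p_0^2$. The $L^2$ convergence also gives consistency of the variance estimate.

It remains to check that $\sigma>0$. Otherwise the limiting function $h$ would vanish identically for almost every $V$, by orthogonality of the Hermite polynomials. We would then have $T_\beta(\nu_\theta,\nu)=0$, where $\nu_\theta$ has the same $G$ and $F$ but slope $\beta+\theta$. The bilinear identity in (13) gives instead $2T_\beta(\nu_\theta,\nu)=-\theta d+O(\theta^2)$, where $d>0$ is the value of $\tilde d$ at the true population. ∎

### A.4 The Lower Bounds

An entire function of order two and finite type cannot decay along one axis at a faster Gaussian rate than it grows along a perpendicular axis, unless it is zero (see Levin 1964). We need a quantitative form of this Phragmén-Lindelöf principle.

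**Lemma 4.** *Fix $0<a_1<a_2$ and $A_0>0$. There is $C_*$ such that the following holds for all large $R$. Let $0<\lambda\le R$, and let $I\subset[-2\lambda,2\lambda]$ be an interval of length $\lambda$. Let $\Lambda$ and $\Omega$ be entire functions bounded by $e^{A_0(|z|^2+R^2)}$. Suppose that*

*(i) $|\Lambda(z)|\le e^{a_1|z|^2+A_0R^2}$ on one half of the imaginary axis;*

*(ii) $|\Lambda(x)-\Omega(x)|\le e^{-a_2x^2+A_0R^2}$ for real $x\le0$;*

*(iii) $\lambda^{-1}\int_I|\Omega|\le(\lambda/2R)^{C_*R^2}$.*

*Then $|\Lambda|$ and $|\Omega|$ are at most $e^{-R^2}$ on $|z|\le R$.*

**Proof.** We first show that, for any fixed $D\ge1$, a large enough $C_*$ gives
$$|\Omega(z)|\le e^{-DR^2}\qquad(|z|\le DR). \tag{15}$$
Let $P$ be the Taylor polynomial of $\Omega$ of degree less than $d=\lceil C_1R^2\rceil$. Cauchy's estimates at radius $52DR$ give
$$|\Omega-P|\le2e^{A_1R^2}(|z|/52DR)^d\qquad(|z|\le26DR),$$
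where $A_1$ depends only on $A_0$ and $D$. Expanding $P$ in Legendre polynomials on $I$ gives, for $|z|\le DR$,
$$|P(z)|\le d^2\Big(\frac{13DR}\lambda\Big)^d\frac1\lambda\int_I|P|\le d^2\Big(\frac{13DR}\lambda\Big)^d\frac1\lambda\int_I|\Omega|+2d^2e^{A_1R^2}2^{-d}.$$
Choosing first $C_1$ and then $C_*$ large proves (15).

Now let $N$ be large and take $D=\max(\sqrt N,a_2N)$. The function
$$u(z)=R^{-2}\log|\Lambda(Rz)|+\tfrac12(a_1+a_2)\,\mathrm{Re}(z^2)-A_0-1$$
is subharmonic and is at most $C|z|^2$. Consider the quarter disc of radius $\sqrt N$ between the negative real axis and the half axis in (i). By (i), (ii) and (15), we have $u\le-\frac12(a_2-a_1)|z|^2$ on both of its straight sides.

The map $\zeta=-z^2$ sends this region to a half disc of radius $N$. Fix a closed disc inside the quadrant, independent of $N$. Seen from the images of its points, the arc of the half disc has harmonic measure at most $C/N$. The harmonic measure on the diameter has density at least $c/t^2$ for $1\le t\le N/2$. Therefore, on the fixed disc,
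$$u\le C-c\int_1^{N/2}\frac{dt}t\le C-c\log N.$$
Hadamard's three circles theorem and the global bound on $\Lambda$ extend this to $R^{-2}\log|\Lambda(Rz)|\le C-c\log N$ on $|z|\le1$. The constants do not depend on $N$, so a large $N$ completes the proof. ∎

**Proof of Theorem 4.** Constants may now depend on the fixed ingredients of the theorem. Let $R$ be large and put $\omega=e^{-R^2}$.

*The first population.* Its slope is $\beta$ and its scatter is $e=e_0+e_1$, where $e_0\sim F_0$. Independently of $e_0$, the variable $e_1$ is zero with probability $1-\omega$, and otherwise has density $1/(2u^2)$ on $|u|>1$.

In cases (a) and (c), $G=G_0$. In case (b), $G=(1-\omega)G_0+\omega\,\mathrm{Unif}[-R,R]$. In case (c), the two values of $V$ are equally likely and independent of the true values. In every case, the parent density of $Y$ given $V$ is at least
$$c\,\omega\,(1+y_2^2)^{-1}\exp(-y_1^2/2V_{11}-C|y_1|). \tag{16}$$

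Let $\ell=X_1\epsilon_2/V_{22}$ be the score for the slope when the true values are known. It satisfies $\|\ell\|_2\le C$. In cases (a) and (b), let $\mathcal A$ consist of the functions $a(X_1)$ bounded by one. In case (c), let it consist of the functions $\pm a_0(X_1,e)$ bounded by one, with sign $+$ for one value of $V$ and $-$ for the other.

For a large constant $C_2$, put $Q=\exp(C_2R^2\log R)$ in case (a), and $Q=\exp(C_2R^2)$ in cases (b) and (c). We claim that, if $\psi(Y,V)$ vanishes for $Y_2\le0$ and $E\psi^2\le1$, then
$$\sup_{a\in\mathcal A}|E\psi a|\le1/Q\quad\Longrightarrow\quad|E\psi\ell|\le e^{-R^2/3}. \tag{17}$$

*Proof of (17) in cases (a) and (b).* By reflection we may take $\beta>0$. For an entire function $g$, define
$$\Lambda[g](z)=\iint\psi(y)\,\phi_{V_{11}}(y_1-z)\,g(y_2-\beta z)\,dy_1dy_2 .$$
By (16) and the Cauchy-Schwarz inequality,
$$|\Lambda[g](z)|\le C\omega^{-1/2}e^{|z|^2/2V_{11}+C|z|}\Big\{\int_0^\infty|g(y-\beta z)|^2(1+y^2)\,dy\Big\}^{1/2}. \tag{18}$$

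Let $f_0=F_0*\phi_{V_{22}}$ and $f=F*\phi_{V_{22}}$. Let $\Gamma_\pm$ be the real line with $[-1,1]$ replaced by the upper or lower unit semicircle, and put
$$j_\pm(t)=\int_{\Gamma_\pm}f_0(t-u)\,u^{-2}\,du.$$
The residue theorem gives $j_+-j_-=2\pi if_0'$. The functions $f$ and $j_\pm$ are entire and are bounded by $Ce^{C(\mathrm{Im}\,t)^2}/\{1+(\mathrm{Re}\,t)^2\}$.

When $\pm\mathrm{Im}\,t\ge0$, the contour $\Gamma_\pm$ can be moved to the line $\mathrm{Im}\,u=\mathrm{Im}\,t\pm1$. In that half plane we therefore have the stronger bound
$$|j_\pm(t)|\le C/\{1+(\mathrm{Re}\,t)^2\}.$$
Moreover, $j_\pm-2f/\omega$ is the integral over the semicircle minus $2(1-\omega)f_0/\omega$. For real $t>0$ it is thus at most $C\omega^{-1}e^{-t^2/2V_{22}+Ct}$ in modulus.

Apply Lemma 4 with $\Lambda=\Lambda[j_\pm]$ and $\Omega=2\Lambda[f]/\omega$. By (18), the global bounds hold, and conditions (i) and (ii) hold whenever
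$$\frac1{2V_{11}}<a_1<a_2<\frac{\beta^2}{2V_{22}}-\frac1{2V_{11}}.$$
Such numbers exist precisely when $\beta^2V_{11}>2V_{22}$.

Since $\Lambda[f](x)=E(\psi\mid X_1=x)$, the hypothesis of (17) says that $E|\Lambda[f](X_1)|\le1/Q$. For large $C_2$ this gives (iii), with $I=[-M,M]$ in case (a) and $I=[0,R]$ in case (b). Both functions $\Lambda[j_\pm]$ are therefore at most $e^{-R^2}$ in modulus on $[-M,M]$. So is $\Lambda[f_0']$.

Conditionally on $e_1=0$ and on $X_1$ coming from $G_0$, the mean of $\psi\ell$ is $-\int x\Lambda[f_0'](x)\,dG_0$. The complementary event has probability at most $2\omega$, and contributes at most $CR\sqrt\omega$ by the Cauchy-Schwarz inequality. This proves (17).

*Proof of (17) in case (c).* Label the two matrices so that their response variances are $\tau_1^2<\tau_2^2$. Let
$$\Lambda_i(z)=E(X_1\psi\mid e=z,\,V=V^{(i)}),$$
continued to an entire function through the factor $\phi_{\tau_i^2}(y_2-\beta x-z)$. By (16),
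$$|\Lambda_i(z)|\le C\omega^{-1/2}e^{(\mathrm{Im}\,z)^2/2\tau_i^2+C|z|}.$$
Since $\psi$ vanishes for $y_2\le0$, we also have
$$|\Lambda_1(x)|\le C\omega^{-1/2}e^{-x^2/2\tau_1^2+C|x|}\qquad(x\le0).$$

Taking $a_0=(X_1/M)\,\mathrm{sign}\{\Lambda_1(e)-\Lambda_2(e)\}$ gives $E|\Lambda_1(e)-\Lambda_2(e)|\le2M/Q$. On $I=[R,2R]$, the variable $e$ has density at least $c\omega/R^2$. Lemma 4 therefore applies with
$$\Lambda=\Lambda_2,\qquad\Omega=\Lambda_2-\Lambda_1,\qquad \frac1{2\tau_2^2}<a_1<a_2<\frac1{2\tau_1^2}.$$
By Cauchy's estimate, $|\Lambda_i'|\le Ce^{-R^2}$ on $[-M,M]$ for $i=1,2$. Now $E(\psi\ell\mid e=z,V=V^{(i)})=\Lambda_i'(z)$, and the event $e_1\ne0$ contributes at most $C\sqrt\omega$. This proves (17).

*The second population.* Write $\mathcal Ea=1\{Y_2>0\}E(a\mid Y,V)$. The set $\{\mathcal Ea:a\in Q\|\ell\|_2\mathcal A\}$ is convex and symmetric. By the separation theorem in $L^2$, its distance from $-\mathcal E\ell$ is
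$$\sup_\psi\Big\{|E\psi\ell|-Q\|\ell\|_2\sup_{a\in\mathcal A}|E\psi a|\Big\},$$
where $\psi$ ranges over the functions considered in (17). This is at most $e^{-R^2/3}$. Indeed, the expression in braces is nonpositive when the inner supremum exceeds $1/Q$, and (17) applies otherwise. Hence there is a multiple $a$ of an element of $\mathcal A$ with
$$|a|\le CQ,\qquad\|\mathcal E(\ell+a)\|_2\le2e^{-R^2/3}.$$

Take $R^2=c'L/\log L$ in case (a), and $R^2=c'L$ in cases (b) and (c), with $c'$ so small that $Q\le n^{1/4}$. Put $r_n=n^{-1/2}e^{R^2/4}$. This has the required size, and $r_nQ\to0$ because we may assume $Q\ge e^{2R^2}$.

The second population has slope $\beta+r_n$. Its distribution of $(X_1,e,V)$ is that of the first, reweighted in proportion to $1+r_na$. In cases (a) and (b) this changes only $G$. In case (c) it leaves the distribution of $(X_1,e)$ unchanged. Both populations therefore lie in the stated classes for large $n$, and their $G$ and $F$ converge in total variation to $G_0$ and $F_0$.

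On $\{Y_2>0\}$, the likelihood ratio of $(Y,V)$ is proportional to
$$\mathcal E\big[(1+r_na)\exp(r_n\ell-r_n^2X_1^2/2V_{22})\big]=1+r_n\mathcal E(\ell+a)+\text{remainder}.$$
Conditional expectation contracts $L^2$, so the remainder has norm at most $Cr_n^2QR^2$. The right side thus differs from one in $L^2$ by at most
$$n^{-1/2}\big\{2e^{-R^2/12}+Cn^{-1/2}e^{R^2/2}QR^2\big\}=o(n^{-1/2}).$$
Since $Z\ge c$, the $\chi^2$ divergence between the laws of one cataloged object is $o(1/n)$. The $\chi^2$ divergence between the two samples of size $n$ therefore tends to zero, and so does their total variation distance. ∎
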